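# The Torque Cost of Velocity Errors in Safe Control of Euler–Lagrange Systems with Limited Model Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe controllers are known for fully actuated Euler–Lagrange (EL) systems with an unknown model, bounded disturbances and bounded velocity measurement errors. This paper asks how much torque such a guarantee requires, starting from a zero velocity reading. Controllers may be dynamic but must depend continuously on the measured signals, and no bound on the rate of the measurement error is known. With two or more degrees of freedom, an arbitrarily small uniform inertia error, disturbance and velocity error together defeat every such controller with bounded torque. Finite torque suffices once the constant $\zeta_c$ in the Coriolis bound is known. For convex safe sets and no known lower bound on the inertia, the least torque is determined up to a factor depending only on the dimension. A velocity error of size $D_1$ contributes the term $\zeta_cD_1^2$, which disappears when the disturbance is zero. With three or more degrees of freedom and a bounded inertia ratio, the coefficient of this term is exactly one in the limit of small nonzero disturbances and large safe sets.

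## I. Introduction

Control barrier functions [1] and barrier Lyapunov functions [2] enforce state constraints by design, and much effort has gone into reducing the model information they need. For EL systems, the energy-based barrier of [3] does not involve the Coriolis matrix. The method of [4] tracks a safe velocity obtained from the kinematics, and [5] gives model-free barriers for arbitrary relative degree.

Wang and Xu [6] treat limited model information, disturbances and velocity measurement errors together. Their design uses only an upper bound $\lambda_2$ on the inertia and a bound $D_1$ on the velocity error. Adaptive gains dominate the quantity
$$\zeta_g+D_0+\zeta_c(\|\hat\omega\|+D_1)^2, \tag{1}$$
where $\hat\omega$ is the measured velocity and $\zeta_g,D_0,\zeta_c$ bound gravity, the disturbance and the Coriolis matrix. No torque limit is imposed.

Torque-limited designs such as [7]–[9] give sufficient conditions that involve the Coriolis term. One may suspect that this term is an artifact of the analysis, because it cancels in the energy balance and energy-based designs do without it [3], [10], [11]. This leads to the question studied here: *in the setting of [6], how strong must the actuators be, and does the answer depend on $\zeta_c$?* Small sensor errors are known to obstruct some global stabilization problems [12], but we know of no earlier lower bound of this kind for EL systems.

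We consider $n$ degrees of freedom, a zero initial velocity reading, and causal controllers that are continuous in the uniform norm. As in [6], the designer knows neither a lower bound on the inertia nor a bound on the rate of the measurement error. For $D_0,D_1>0$, the results are as follows.

1. If $n\ge2$ and $\zeta_c$ is unknown, no finite torque guarantees safety. This holds even when gravity is known exactly and the inertia matrix is known to any positive relative accuracy.
2. If $n\ge3$ and $\zeta_c$ is known, the torque must be at least $\zeta_g+D_0+\zeta_cD_1^2$. This is the value of (1) at $\hat\omega=0$.
3. If $n\ge2$ and the safe set is convex, with clearance $R$ around the initial position, the least torque equals $\zeta_g+D_0+(\zeta_c+\lambda_2/R)D_1^2$ up to a factor depending only on $n$.
4. If the ratio of largest to smallest inertia has a known bound greater than one, the bound in item 2 still holds and becomes exact as $D_0\to0$ and $\lambda_2/R\to0$.

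If $D_0=0$ or $D_1=0$, a finite torque independent of $\zeta_c$ suffices. The obstruction therefore needs all three uncertainties considered in [6].

Section II states the problem, Section III proves the lower bounds, and Section IV constructs controllers. Section V gives a closed-form example, and Section VI concludes.

## II. Preliminaries and Problem Statement

The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm. Smooth means $C^\infty$, and $\operatorname{sat}_V$ is the projection onto the closed ball of radius $V$ about the origin.

### A. Euler–Lagrange Systems

The system and its velocity sensor are
$$\dot q=\omega,\qquad M(q)\dot\omega+C(q,\omega)\omega+G(q)=\tau+\tau_d,\qquad \hat\omega=\omega-\xi, \tag{2}$$
where $q\in\mathbb R^n$ is measured exactly and $\tau\in\mathbb R^n$ is the torque.

**Assumption 1.** The matrix $M$ is smooth and symmetric, $C$ is formed from its Christoffel symbols, and $G=\nabla P$ with $P$ smooth and $P(0)=0$. For some $\lambda_1>0$,
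$$\lambda_1I\preceq M(q)\preceq\lambda_2I,\qquad \|C(q,\omega)\|\le\zeta_c\|\omega\|,\qquad \|G(q)\|\le\zeta_g .$$

**Assumption 2.** The disturbance is continuous with $\|\tau_d\|\le D_0$. The error $\xi$ is Lipschitz in time, with some constant $D_2$, and $\|\xi\|\le D_1$.

These are the bounds of [6]. We also make the Lagrangian structure explicit. All our counterexamples have this structure, and our upper bounds use it.

**Property 1.** One has $\dot M=C+C^\top$. Hence the kinetic energy $K=\frac12\omega^\top M\omega$ and the momentum $p=M\omega$ satisfy
$$\dot K=\omega^\top(\tau-G+\tau_d),\qquad \dot p=C^\top\omega+\tau-G+\tau_d. \tag{3}$$

**Property 2.** Let $M=m(q)M_0(q)$ with $m$ scalar, and let $C_0,K_0$ correspond to $M_0$. Lagrange's equations for $mK_0$ give
$$M\dot\omega+C\omega=m(M_0\dot\omega+C_0\omega)+\dot mM_0\omega-K_0\nabla m. \tag{4}$$
If $M_0=I$, then $2C=(\nabla m^\top\omega)I+\omega\nabla m^\top-\nabla m\,\omega^\top$. The skew part has squared norm $\|\nabla m\|^2\|\omega\|^2-(\nabla m^\top\omega)^2$, so
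$$\|C(q,\omega)\|=\tfrac12\|\nabla m(q)\|\,\|\omega\|. \tag{5}$$

### B. Problem Statement

A *plant* is a tuple $(M,P,\tau_d,\xi)$ satisfying Assumptions 1 and 2. The constants $\lambda_2,\zeta_g,D_0,D_1$ and $\zeta_c$ are given, whereas $\lambda_1$ and $D_2$ vary from plant to plant. We write $\zeta_c=\infty$ when each plant has its own finite but unknown Coriolis constant, as in [6].

**Definition 1.** A *controller with rating $\bar\tau$* is a causal map $\Pi$ from continuous signals $(q,\hat\omega)$ to continuous signals $\tau$ with $\|\tau(t)\|\le\bar\tau$. The map must be continuous with respect to uniform convergence on bounded time intervals.

This class contains saturated continuous laws $\tau(q,\hat\omega,t)$, also with delays. It contains saturated observer-based and adaptive laws with locally Lipschitz dynamics and no finite escape time. It excludes exact differentiation of $q$, which would remove the velocity error from the problem. Discontinuous and singular laws are discussed in Remark 2.

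Let $\mathcal C_q\subsetneq\mathbb R^n$ be a closed safe set with $0$ in its interior, and let $R$ be the distance from $0$ to its complement. A task space constraint is included by taking its preimage under the forward kinematics. A controller is *safe* if, for every plant, every closed-loop solution with $q(0)=0$ and $\hat\omega(0)=0$ remains in $\mathcal C_q$. The true initial speed can thus be as large as $D_1$.

**Problem 1.** Determine the infimum $\tau^*\in[0,\infty]$ of the ratings of safe controllers.

**Problem 2.** Given $\kappa>1$, determine the same infimum $\tau^*_\kappa$ for the plants that satisfy $\lambda I\preceq M\preceq\kappa\lambda I$ for some unknown $\lambda>0$.

Clearly $\tau_\kappa^*\le\tau^*$. Classical energy arguments [3], [10], [11] provide a baseline.

**Proposition 1.** Let $\zeta_c\in[0,\infty]$ and $\tau_0=\zeta_g+D_0+\lambda_2D_1^2/(2R)$.

(i) If $\mathcal C_q$ is convex, then $\tau_\kappa^*\ge\tau_0$.

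(ii) If $D_0=0$ or $D_1=0$, then $\tau^*\le\tau_0$.

*Proof.* (i) Some unit vector $e$ satisfies $e^\top q\le R$ on $\mathcal C_q$. Take $M=\lambda_2I$, $G=-\zeta_ge$, $\tau_d=D_0e$ and $\xi=\omega(0)=D_1e$. A closed-loop solution exists on each $[0,T]$ by Schauder's theorem in $C^1[0,T]$. If $\bar\tau<\tau_0$, its deceleration along $e$ is at most $(\bar\tau-\zeta_g-D_0)/\lambda_2<D_1^2/(2R)$. Hence $e^\top q$ exceeds $R$ at some time.

(ii) Let $A>\tau_0$ and $r>0$. If $D_0=0$, use $\tau=-Aq/\varrho$ with $\varrho=(\|q\|^2+r^2)^{1/2}$. Then $K+A\varrho+P$ is conserved, so
$$(A-\zeta_g)\|q\|\le\tfrac12\lambda_2D_1^2+Ar.$$
If $D_1=0$, use $\tau=-A\omega/\max\{\|\omega\|,re^{-t}\}$. Then $K(0)=0$ and $\dot K\le-(A-\tau_0)\|\omega\|+Are^{-t}$, so the path has length at most $Ar/(A-\tau_0)$. In both cases a small $r$ gives $\|q\|\le R$. ∎

## III. Lower Bounds on the Torque

### A. Method Overview

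We first choose an unsafe motion and then construct a plant that performs it. The motion is a slow drift plus a fast oscillation of small amplitude. Its speed is at most $D_1$, so the sensor may read $\hat\omega\equiv0$. By continuity, the controller responds almost as it would to the drift alone.

The path is much longer than the drift, so a small disturbance can supply the work done against the torque. The force normal to the path is balanced by the gradient of the inertia. Such oscillations are the corrugations of Nash [13], and their use to produce an average force is familiar from vibrational control [14], [15]. Here they are used against the controller.

The following elementary lemma constructs the inertia.

**Lemma 1.** Let $q:[0,T]\to\mathbb R^n$ be smooth and injective with $\dot q\ne0$. Let $a(t)\in\mathbb R$ and $b(t)\in\mathbb R^n$ be smooth with $\dot a=b^\top\dot q$. For every $\epsilon>0$ there is a smooth, compactly supported function $\phi$ such that
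$$\phi(q(t))=a(t),\qquad \nabla\phi(q(t))=b(t),\qquad \sup|\phi|\le\max|a|+\epsilon .$$
If $a\equiv0$, one can also require $\sup\|\nabla\phi\|\le\max\|b\|+\epsilon$. In that case finitely many self-intersections are allowed, provided $b$ vanishes near the corresponding times.

*Proof.* Extend the data slightly beyond the endpoints. In a tubular neighborhood, write each point as $q(t)+y$ with $y\perp\dot q(t)$, and set $\phi_0=a(t)+b(t)^\top y$. Near a self-intersection set $\phi_0=0$, which agrees with this formula. Then $\phi_0$ has the required value and gradient on the curve.

Choose a compactly supported cutoff $0\le\psi\le1$, equal to one near the curve, on whose support
$$|\phi_0|\le\max|a|+\epsilon,\qquad \|\nabla\phi_0\|\le\max\|b\|+\epsilon/2.$$
Then $\phi=\psi\phi_0$ proves the first claim. If $a\equiv0$, take $\phi=\psi\,\varsigma\sin(\phi_0/\varsigma)$ with $\varsigma>0$ small. It satisfies $|\phi|\le\varsigma$, and on the support of $\psi$ we have $\|\nabla\phi\|\le\|\nabla\phi_0\|+\varsigma\|\nabla\psi\|$. ∎

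### B. Unknown Coriolis Bound

**Theorem 1.** Let $n\ge2$, $D_0,D_1>0$ and $0<\epsilon<1$. Let $M_0$ and $G$ satisfy Assumption 1, let $\Pi$ be a controller with any finite rating $\bar\tau$, and let $q^\sharp\ne0$ be any point.

Then there are a smooth, compactly supported $\phi$ with $|\phi|\le\epsilon$, and signals $\tau_d,\xi$ satisfying Assumption 2, with the following property. The closed loop with inertia $(1+\phi)M_0$ and gravity $G$ has a solution that travels from $0$ to $q^\sharp$ with $\hat\omega\equiv0$. In particular, $\tau^*=\tau_\kappa^*=\infty$ when $\zeta_c=\infty$.

*Proof.* Let $\lambda_1,\lambda_2$ be the bounds of $M_0$. Write $q^\sharp=Le_1$ with $L=\|q^\sharp\|$, and choose a unit vector $e_2\perp e_1$. Fix $F>\bar\tau+\zeta_g$ and set
$$E=\tfrac12\lambda_1D_1^2,\qquad v=D_1\sqrt{\lambda_1/\lambda_2},\qquad A=\frac{\pi FD_1}{D_0v},\qquad T=\frac{L(1+A)}v .$$

*Step 1: the motion.* For $N$ a positive multiple of $\pi/L$, let
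$$q_N=x_Ne_1+\frac AN\sin(Nx_N)\,e_2,\qquad \omega_N=\dot q_N,$$
where $x_N(0)=0$ and $\dot x_N>0$ is determined by $K_0\equiv E$. This curve is smooth and injective, and $v\le\|\omega_N\|\le D_1$. It passes through $q^\sharp$ by time $T$.

Along a subsequence, $x_N\to x_*$ uniformly on $[0,T]$, so $q_N\to q_*=x_*e_1$. For $s<t$, the speed bound gives
$$A\int_{x_N(s)}^{x_N(t)}|\cos Nx|\,dx\le D_1(t-s).$$
In the limit, $0\le\dot x_*\le\pi D_1/(2A)$ almost everywhere.

*Step 2: the work.* By continuity of $\Pi$, the forces $f_N=\Pi(q_N,0)-G(q_N)$ converge uniformly to some $f_*$ with $\|f_*\|\le F$. Also $\omega_N\to\dot q_*$ weakly-* in $L^\infty$. The equi-Lipschitz functions $\int_0^tf_N^\top\omega_N$ therefore converge uniformly to $\int_0^tf_*^\top\dot q_*$.

This limit has Lipschitz constant at most $\pi FD_1/(2A)=D_0v/2$. Approximate it by a smooth $W$ with $W(0)=0$ and $|\dot W|\le D_0v/2$. Then fix a large $N$, write $q=q_N$ and $\omega=\omega_N$, and approximate $f_N$ by a smooth $f$. These choices can be made so that, on $[0,T]$,
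$$\|f-f_N\|\le\frac{D_0}2,\qquad \Big|\int_0^tf^\top\omega-W(t)\Big|\le\frac{\epsilon E}2 .$$
Put $g=f-\dot W\omega/\|\omega\|^2$ and $\tau_d=g-f_N$. Then $\|\tau_d\|\le D_0$.

*Step 3: the inertia.* Define
$$a=\frac1E\int_0^tg^\top\omega,\qquad b=\frac1E\big[(1+a)(M_0\dot\omega+C_0\omega)+\dot aM_0\omega-g\big].$$
Then $|a|\le\epsilon/2$. Since $\omega^\top(M_0\dot\omega+C_0\omega)=\dot K_0=0$, we have $b^\top\omega=2\dot a-\dot a=\dot a$. Lemma 1 provides $\phi$ with $|\phi|\le\epsilon$. For $M=(1+\phi)M_0$, identity (4) gives
$$M\dot\omega+C\omega=g=\Pi(q,0)-G(q)+\tau_d .$$
With $\xi=\omega$ on $[0,T]$, this is the closed loop (2). The Coriolis constant of $M$ is finite because $\phi$ has compact support.

For the last claim, take $M_0=\lambda_2I/2$, $q^\sharp\notin\mathcal C_q$ and $\epsilon$ small. ∎

**Remark 1.** The failure persists under small changes of the plant. If the theorem is applied with $D_0/2$, every inertia matrix sufficiently $C^1$-close to $M$ performs the same motion under an admissible disturbance. Viscous friction can be absorbed in the same way, because the theorem can be applied with an arbitrarily small speed bound.

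### C. Known Coriolis Bound

When $\zeta_c$ is fixed, the oscillation must use the available Coriolis force efficiently. We take circles in a plane orthogonal to the torque.

**Theorem 2.** Let $n\ge3$, $D_0,D_1>0$, $\zeta_c<\infty$ and $\kappa>1$. Then
$$\tau^*\ge\tau_\kappa^*\ge\zeta_g+D_0+\zeta_cD_1^2 . \tag{6}$$

*Proof.* Let $\Pi$ have a rating $\bar\tau$ below the right side of (6). Choose $\eta\in(0,D_0/4)$, and then $c\in(0,D_1/4)$, so small that
$$\bar\tau+\eta<\zeta_g+D_0-4\eta+\zeta_c(D_1-4c)^2,\qquad 2c(\bar\tau+\eta)\le\eta(D_1-4c). \tag{7}$$
Pick $q^\sharp\notin\mathcal C_q$, and set $T=\|q^\sharp\|/c$ and $q_*(t)=tq^\sharp/T$.

Choose a smooth, nowhere vanishing $f$ with $\|f-\Pi(q_*,0)\|\le\eta$ on $[0,T]$. It is obtained by smoothing and adding a small generic constant. Since $n\ge3$, there are smooth orthonormal vectors $e_1(t),e_2(t)$ orthogonal to $f(t)$. Define
$$q(t)=q_*(t)+\frac{D_1-2c}{N}\big[e_1(t)\sin Nt+e_2(t)(1-\cos Nt)\big]+tw,\qquad \|w\|\le\frac1N .$$
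The difference quotients of the curve with $w=0$ form a smooth image of a two-dimensional set, which has measure zero in $\mathbb R^n$. Choosing $-w$ outside this image makes $q$ injective.

Fix $N$ so large that:

- $q(T)\notin\mathcal C_q$;
- $\tau=\Pi(q,0)$ is within $\eta$ of $\Pi(q_*,0)$;
- $\omega=\dot q$ is within $2c$ of $(D_1-2c)(e_1\cos Nt+e_2\sin Nt)$.

Then $D_1-4c\le\|\omega\|\le D_1$ and $|f^\top\omega|\le2c\|f\|$. Let $\ell$ be the component of $f$ orthogonal to $\omega$. By (7), $\|\ell-f\|\le\eta$, and hence
$$\|\ell-\tau\|\le3\eta,\qquad \|\ell\|\le\bar\tau+\eta .$$
The smooth vector
$$b=\frac{\ell}{\zeta_g+D_0-4\eta+\zeta_c\|\omega\|^2}$$
is orthogonal to $\omega$, and $\max\|b\|<1$ by (7).

Choose $\lambda\in(0,\lambda_2)$ with $\lambda\|\dot\omega\|\le\eta$. Lemma 1 gives a function $\phi$ with $\phi=0$ and $\nabla\phi=b$ on the curve, with $\|\nabla\phi\|\le1$, and with $\sup|\phi|$ as small as desired. Set
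$$M=(\lambda-2\zeta_c\phi)I,\qquad P=\zeta_g\phi .$$
By (5), this model satisfies Assumption 1, and its inertia ratio is below $\kappa$. Along the curve, (4) yields
$$M\dot\omega+C\omega+G=\lambda\dot\omega+(\zeta_c\|\omega\|^2+\zeta_g)b=\tau+\tau_d,$$
where
$$\tau_d=\lambda\dot\omega+(\ell-\tau)-(D_0-4\eta)b,\qquad \|\tau_d\|\le D_0 .$$
With $\xi=\omega$, this is an unsafe closed-loop solution. ∎

In the plane, the circles cannot be orthogonal to the torque, and they cross each other. Pendulum motions give the same order of magnitude.

**Proposition 2.** Let $n=2$, $D_0,D_1>0$, $0<\zeta_c<\infty$ and $\kappa>1$. Then $\tau_\kappa^*\ge\zeta_cD_1^2/6$.

*Proof.* Let $\Pi$ have rating $\bar\tau<\zeta_cD_1^2/6$. Choose $F>\bar\tau$ and $v\in(0,D_1)$ with $6F<\zeta_cv^2$. Define $q_*$ as in the previous proof, with a small drift speed $c$. Choose a smooth $f$ with $\|f\|\le F$ and $\|f-\Pi(q_*,0)\|<D_0/4$.

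Let $u(\vartheta)=(\cos\vartheta,\sin\vartheta)^\top$ and $\vartheta(0)=0$, and define
$$\dot\vartheta=Ns,\qquad s=v\sqrt{\frac{3F+2f^\top u}{5F}},\qquad q=q_*+\frac{u(\vartheta)-u(0)}N,\qquad \lambda=\frac{5F}{Nv^2}.$$
Then $v/\sqrt5\le s\le v$ and $\omega=\dot q_*+su'$. Differentiation gives
$$r:=f-\lambda\dot\omega=3(F+f^\top u)u+O(1/N),\qquad 0\le3(F+f^\top u)\le\frac{6Fs^2}{v^2}.$$
Take $c$ small, depending only on $F,v,\zeta_c,D_0,D_1$, and then $N$ large. We obtain $\lambda<\lambda_2$, $q(T)\notin\mathcal C_q$, and
$$0<\|\omega\|<D_1,\quad \|r\|<\zeta_c\|\omega\|^2,\quad |r^\top\omega|<\tfrac{D_0}4\|\omega\|,\quad \|f-\Pi(q,0)\|<\tfrac{D_0}4 . \tag{8}$$

We next make $r$ vanish at the crossings. Add $tw$ to $q$, where $-w$ is a small regular value of the difference quotient $(q(t)-q(t'))/(t-t')$. Such values exist by Sard's theorem. All self-intersections are now transversal, and they occur at finitely many times $t_i$.

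Let $\beta(x)=\frac12x^2\psi(\delta\log|x|)$, where $\psi$ is smooth and nonincreasing, equals one on $(-\infty,0]$ and vanishes on $[1,\infty)$. Then $\beta=x^2/2$ near zero and $|1-\beta''|\le1+O(\delta)$. Add to $q$ the function
$$\sum_i\varsigma^2\beta\Big(\frac{t-t_i}{\varsigma}\Big)\frac{r(t_i)}\lambda .$$
It tends to zero in $C^1$ as $\varsigma\to0$. For small $\varsigma$ it vanishes at $0$ and at every $t_i$, so by transversality the self-intersections are unchanged. On the support of the $i$th term, the new residual is $(1-\beta'')r(t_i)+o(1)$, and it vanishes at $t_i$. Taking $\delta$ and then $\varsigma$ small preserves (8) and $q(T)\notin\mathcal C_q$.

Let $\ell$ be the component of the new $r$ orthogonal to $\omega$, cut off near each $t_i$ so that $\|r-\ell\|\le D_0/2$. Apply Lemma 1 with $a=0$ and $b=\ell/(\zeta_c\|\omega\|^2)$, and take $M=(\lambda-2\zeta_c\phi)I$ and $P=0$. As before, this model is admissible, and $M\dot\omega+C\omega=f-r+\ell$. This differs from $\Pi(q,0)$ by less than $D_0$, so $\xi=\omega$ gives an unsafe solution. ∎

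**Remark 2.** Suppose that the position reading may also be wrong by an arbitrarily small amount. Then Theorems 1 and 2 and Proposition 2 need no continuity of the map $\Pi$, since the sensor can report $q_*$ itself. They hold for every causal rule that produces a bounded torque continuous in time. This includes saturated versions of singular barrier laws, if having no response to an admissible measurement counts as failure.

**Remark 3.** Theorem 2 and Proposition 2 use light plants, so they rely on $\lambda_1$ being unknown. Theorem 1 does not. All three use the absence of a known bound $D_2$.

## IV. Safe Control with Bounded Torque

### A. Arbitrary Inertia Ratio

An energy bound does not bound the velocity when $\lambda_1$ is unknown. We instead estimate the velocity along each eigenvector of the inertia matrix, by a frozen-time argument in the spirit of [16].

**Theorem 3.** Let $D_1>0$ and $\zeta_c<\infty$. Set
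$$V=9\sqrt n\,D_1,\qquad S=\zeta_g+D_0+\Big(\zeta_c+\frac{\lambda_2}R\Big)V^2,\qquad k_p=\frac{3S}R,\qquad k_d=\frac S{D_1}.$$
Then the controller $\tau=-\operatorname{sat}_{13\sqrt nS}(k_pq+k_d\hat\omega)$ is safe.

*Proof.* Consider an interval $[0,T]$ on which $\|q\|\le R$ and $\|\omega\|\le V$. The saturation is inactive there, and (3) gives
$$\dot p=-k_pq-k_d\omega+w,\qquad w=k_d\xi+C^\top\omega-G+\tau_d,\qquad \|w\|\le2S. \tag{9}$$

We have $\|p\|/k_d\le\lambda_2VD_1/S\le R/9$. The vector $y=q+p/k_d$ satisfies
$$k_d\dot y=-k_p\big(y-p/k_d-w/k_p\big),\qquad \|y(0)\|\le R/9 .$$
Hence $\|y\|\le R/9+2R/3$ and $\|q\|\le8R/9$.

Now let $e$ be a unit eigenvector of $M(q(T))$ with eigenvalue $m$, and put $x=e^\top p$. Since $\|\dot M\|\le2\zeta_cV$,
$$|x(t)-m\,e^\top\omega(t)|\le2\zeta_cV(T-t)\|\omega(t)\|. \tag{10}$$
With $\alpha=k_d/m$, equations (9) and (10) give
$$|\dot x+\alpha x|\le5S+2\alpha\zeta_cV^2(T-t).$$
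Because $2\zeta_cV\le k_d$, (10) also gives $|x(0)|\le mD_1(1+\alpha T)$. Variation of constants yields
$$|x(T)|\le mD_1(1+\alpha T)e^{-\alpha T}+\frac{5S+2\zeta_cV^2}{\alpha}\le8mD_1 .$$
Thus $|e^\top\omega(T)|\le8D_1$. Summing squares over an orthonormal eigenbasis gives $\|\omega(T)\|\le8\sqrt nD_1<V$.

Both assumed bounds therefore hold strictly at time $T$. They also hold strictly at time zero, so they hold for all time. ∎

### B. Bounded Inertia Ratio

The next controller spends almost all its torque on a restoring force and very little on damping. The proof uses the energy plus a cross term, a standard device [17]. The cross term is attenuated at high speed, where the damping saturates.

**Theorem 4.** Let $\kappa>1$, $\zeta_c<\infty$, $D_1>0$ and $\epsilon>0$. There is a $\delta>0$, depending only on $\kappa,\zeta_c,\zeta_g,D_1,\epsilon$, such that
$$\tau_\kappa^*\le\zeta_g+\zeta_cD_1^2+\epsilon\qquad\text{whenever } D_0\le\delta \text{ and } \lambda_2/R\le\delta .$$
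The bound is achieved by a memoryless, time-invariant controller.

*Proof.* Set
$$\eta=\frac\epsilon6,\qquad A=\zeta_g+\zeta_cD_1^2+5\eta,\qquad \zeta=\zeta_c+\frac\eta{D_1^2},\qquad r=\frac{\lambda_2D_1^2}\eta .$$
Choose $V>0$ so large that
$$D_1s+\frac{(1+2\kappa)A}{2\zeta}\le\frac{s^2}4\qquad\text{for all } s\ge\frac V{2\sqrt\kappa}. \tag{11}$$
In particular, $V\ge8\sqrt\kappa D_1$. Put $k=\eta/V$ and $\alpha=k/(2\zeta)$, and assume
$$D_0\le\min\Big\{\frac\eta{8\sqrt\kappa},\ \frac{2\alpha\eta}V\Big\}. \tag{12}$$
With $\varrho=(\|q\|^2+r^2)^{1/2}$ and $u=q/\varrho$, use the controller
$$\tau=-Au-k\operatorname{sat}_V(\hat\omega).$$
Its rating is $A+\eta=\zeta_g+\zeta_cD_1^2+\epsilon$.

Consider a plant with $\lambda I\preceq M\preceq\kappa\lambda I$. Write $s=\|\omega\|$ and $\bar s=\sqrt{2K/\lambda}$, so that $s\le\bar s\le\sqrt\kappa\,s$. Define
$$H=K+A\varrho+P,\qquad \theta=\min\{1,V/(2\bar s)\},\qquad W=H+\alpha\theta\,u^\top p .$$
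The function $W$ is locally Lipschitz in time. Let $\sigma=\min\{1,V/\|\hat\omega\|\}$. From (3) and $\|\dot u\|\le s/r$,
$$\dot H\le-k\sigma s(s-D_1)+D_0s,\qquad \frac d{dt}(u^\top p)\le\zeta s^2+\zeta_g+2\eta-A\|u\|^2. \tag{13}$$

*Case 1: $\bar s\le V/2$.* Here $\sigma=\theta=1$, and $\dot\theta=0$ at almost all such times. Since $\alpha\zeta=k/2$, (12) and (13) give
$$\begin{aligned}
\dot W&\le-\tfrac k2s^2+kD_1s+\alpha\big(\zeta_g+3\eta-A\|u\|^2\big)\\
&\le\alpha\big(\zeta D_1^2+\zeta_g+3\eta-A\|u\|^2\big)=\alpha\big(Ar^2/\varrho^2-\eta\big).
\end{aligned}$$

*Case 2: $\bar s>V/2$.* Here $s\ge V/(2\sqrt\kappa)>D_1$. Also $\|\hat\omega\|\le2\bar s$, so $\sigma\ge\theta$. The total force $\tau-G+\tau_d$ has norm at most $2A$, and $s\|p\|\le2\kappa K$. Therefore
$$|\dot\theta\,u^\top p|\le\theta\,\frac{|\dot K|\,\|p\|}{2K}\le2\kappa A\theta .$$
Using (11)–(13) and $\theta s\ge V/(2\sqrt\kappa)$, we obtain
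$$\begin{aligned}
\dot W&\le\theta\big[-\tfrac k2s^2+kD_1s+\alpha(1+2\kappa)A\big]+D_0s\\
&\le-\tfrac k4\theta s^2+D_0s\le\Big(D_0-\frac\eta{8\sqrt\kappa}\Big)s\le0 .
\end{aligned}$$

Thus $W$ is nonincreasing outside the set
$$\mathcal B=\big\{\bar s\le V/2,\ \varrho\le r\sqrt{A/\eta}\big\},$$
which contains the initial state. Hence $W\le\max_{\mathcal B}W$ for all time. On $\mathcal B$ we have $K\le\lambda_2V^2/8$, and everywhere $|\theta u^\top p|\le\lambda_2V/2$ and $|P|\le\zeta_g\|q\|$. It follows that
$$(A-\zeta_g)\|q\|\le\lambda_2\Big[\frac{V^2}8+\alpha V+(A+\zeta_g)\frac{D_1^2}\eta\sqrt{\frac A\eta}\Big].$$
Both $A-\zeta_g>0$ and the bracket depend only on $\kappa,\zeta_c,\zeta_g,D_1,\epsilon$. So $\|q\|\le R$ once $\lambda_2/R$ is small enough. ∎

The lower and upper bounds combine as follows.

**Corollary 1.** Let $D_0,D_1>0$ and $\zeta_c<\infty$.

(i) If $n\ge2$ and $\mathcal C_q$ is convex, then
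$$\tfrac18\Theta\le\tau^*\le1053\,n^{3/2}\,\Theta,\qquad \Theta=\zeta_g+D_0+\Big(\zeta_c+\frac{\lambda_2}R\Big)D_1^2 .$$

(ii) If $n\ge3$ and $\kappa>1$, then $\tau_\kappa^*\to\zeta_g+\zeta_cD_1^2$ as $D_0\downarrow0$ and $\lambda_2/R\to0$. The convergence is uniform in $n$ and in the shape of $\mathcal C_q$.

*Proof.* Proposition 1 gives $\tau_0\le\tau^*$. Theorem 2 and Proposition 2 give $\zeta_cD_1^2\le6\tau^*$. Hence $\Theta\le2\tau_0+\zeta_cD_1^2\le8\tau^*$. The upper bound follows from Theorem 3 and $S\le81n\Theta$. Part (ii) follows from Theorems 2 and 4. ∎

**Remark 4.** For a convex safe set and $D_0=0$, Proposition 1 gives $\tau_\kappa^*\to\zeta_g$ as $\lambda_2/R\to0$. In this limit, and for $n\ge3$, the least torque $\tau_\kappa^*$ therefore jumps by exactly $\zeta_cD_1^2$ as soon as any disturbance is admitted.

## V. Example

For a constant torque, the mechanism can be written in closed form. Let $n=3$ and $\tau=-Fe_z$, and use cylindrical coordinates $(r,\vartheta,z)$. Consider the helix
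$$r=\rho,\qquad \vartheta=vt/\rho,\qquad z=ct,$$
which climbs against the torque. With $h=\rho c/v$, let $M=mI$, where
$$m=\lambda+\frac{2Fh}{v^2+c^2}\sin\Big(\frac zh-\vartheta\Big)$$
and the oscillating term is cut off near the axis. By (4), the helix solves (2) with $G=0$ and
$$\tau_d=\frac{Fc}v\,e_\vartheta-\frac{\lambda v^2}\rho\,e_r .$$

Given $F,D_0>0$ and $0<\epsilon<1$, choose $\rho=2\lambda v^2/D_0$ and $c=\epsilon vD_0/(4F)$. Then $\|\tau_d\|\le D_0$ and $|m/\lambda-1|\le\epsilon$. For small $v$, the sensor may read zero throughout.

The ripple in the inertia acts as a screw thread with mechanical advantage $v/c$. When $c\ll v$, its Coriolis constant is approximately $F/v^2$, so a known bound $\zeta_c$ limits the load that the thread can carry. Such ripples are far rougher than the inertia of an ordinary arm. Theorem 1 shows that a guarantee must exclude them by some further assumption, since uniform accuracy of the inertia model does not.

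## VI. Conclusion

For controllers that depend continuously on their measurements, the three uncertainties treated in [6] together rule out any finite torque guarantee with two or more degrees of freedom. A known Coriolis bound restores the guarantee. When no lower bound on the inertia is known, it costs a torque of order $\zeta_cD_1^2$, with coefficient exactly one in the regime of Corollary 1(ii). The exact value of $\tau^*$ for a fixed positive disturbance, its true dependence on $n$, and the benefit of a known bound $D_2$ remain open.
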